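# The Complexity of Finding a Group Law for a Kinematic System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant and equivariant filter design starts from a Lie group law on the state space, and this law is usually found by inspection. This paper asks whether it can be computed from the system equations. For rational systems with rational coefficients, we give an algorithm that decides whether some local group law makes the system group affine near a regular point. A second algorithm decides the global question for complete controllable systems on $\mathbb R^n$. For controllable polynomial systems given by a basis of their Lie algebra, the local question is complete for the existential theory of the reals, and hence NP-hard. Every real algebraic set occurs, up to a trivial factor, as the set of admissible laws. Without controllability the global question is undecidable, already for one complete quadratic vector field in a fixed dimension, and so are the corresponding questions for invariance and equivariance.

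## 1 Introduction

Symmetry became a standard tool in observer design through the work of Bonnabel et al. (2008) and Mahony et al. (2008). Barrau and Bonnabel (2017) identified the *group affine* systems as those whose invariant error evolves independently of the estimate. The same vector fields appear in the control literature, cf. Ayala and Tirao (1999), and were recently described through weak invariance by Welde and van Goor (2026). Mahony and Trumpf (2020) related invariant, group affine and equivariant systems, and built the Equivariant Filter on an input extension that exists for every system on a Lie group.

All of these properties refer to a group law that is given in advance. A designer is given only differential equations. Barrau and Bonnabel (2023) raise the problem of finding the law and solve it for a class of navigation systems, while Fornasier et al. (2023) compare several laws for one inertial navigation problem.

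The closest general results are due to Jouan (2010) and van Goor and Mahony (2025). They show that a complete controllable system with a finite dimensional Lie algebra lives on a homogeneous space. The group obtained in this way is usually larger than the state space, and it does not tell us whether the state space itself carries a suitable law. The abelian case of our question is equivalence to a bilinear system of the same dimension, cf. Krener (1975) and Sedwick and Elliott (1977). We know of no earlier general decision procedure or complexity bound for the question.

This paper makes three contributions.

- We give algorithms for rational systems with rational coefficients. Existence of a local law that makes the system group affine is decidable at regular points, with no controllability assumption (Theorem 5.3). Existence of a global law is decidable for complete controllable systems on $\mathbb R^n$ (Theorem 4.3).
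- We show that the local problem is $\exists\mathbb R$-complete for controllable polynomial systems given by a basis of their Lie algebra (Theorem 6.3). The same holds for equivalence to a bilinear system, and for existence of any error function whose linearised dynamics do not depend on the estimate. The admissible laws can reproduce any real algebraic set (Theorem 6.2), and no test made of Lie brackets and rank conditions can recognise these systems (Corollary 6.4).
- We show that the global problem is undecidable for complete quadratic systems with one input. This holds for invariance and for equivariance as well as for the group affine property (Theorem 7.1).

We replace a group law by its frame of left invariant vector fields, see Sections 2 and 3. For controllable systems this leads to quadratic equations in Section 4. That step is classical in substance: it is a form of the theory of invariant connections, cf. Wang (1958) and Blázquez-Sanz and Casale (2017), and for simply transitive actions it gives the post-Lie structures of Burde et al. (2012). Section 5 removes controllability by following how the stabiliser varies from point to point.

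The main construction is in Section 6. It produces systems whose group laws are exactly the square roots of a given element of a given algebra, and it yields a universality theorem in the spirit of Mnëv (1988). Section 7 encodes Diophantine equations in resonances. Other properties of differential equations were shown to be undecidable by da Costa and Doria (1991) and Graça et al. (2008).

## 2 Preliminaries

Let $\mathfrak X(\mathcal M)$ denote the smooth vector fields on a connected $n$-dimensional manifold $\mathcal M$, with bracket $[\xi,\eta]=\mathrm D\eta\,\xi-\mathrm D\xi\,\eta$. A vector field $\xi$ *normalises* a subspace $\mathfrak n\subset\mathfrak X(\mathcal M)$ if $[\xi,\mathfrak n]\subset\mathfrak n$.

A *frame* is a subspace $\mathfrak n\subset\mathfrak X(\mathcal M)$ that evaluation maps isomorphically onto every tangent space. It is a *Lie frame* if it is closed under brackets. Given a base point $x_0$, we identify $T_{x_0}\mathcal M$ with $\mathbb R^n$ and write $e_w$ for the member of $\mathfrak n$ with value $w$ at $x_0$.

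We use the following standard results.

- **Lie.** Germs of Lie frames at $x_0$ correspond bijectively to germs of local Lie group laws with identity $x_0$, the frame being the space of left invariant vector fields.
- **Nagano (1966).** The distribution spanned by a Lie algebra of analytic vector fields has a unique germ of integral manifold through every point.
- **Palais (1957).** A finite dimensional Lie algebra generated by complete vector fields integrates to an action of its simply connected Lie group.
- **Tarski (1951).** The truth of a first order sentence over the ordered field $\mathbb R$, with rational coefficients, is decidable.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of an existential sentence of this kind. It contains NP. Deciding whether finitely many integer polynomials of degree at most two have a common real zero is $\exists\mathbb R$-complete, cf. Schaefer and Štefankovič (2017).

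On a Lie group we write translations of tangent vectors as products, and $R_B$ for right translation by $B$. A vector field $\xi$ is *group affine* if
$$\xi(AB)=\xi(A)B+A\xi(B)-A\xi(I)B\tag{1}$$
for all $A,B$. The next two lemmas restate known facts, cf. Ayala and Tirao (1999).

**Lemma 2.1.** A vector field on a connected Lie group is group affine if and only if it normalises the left invariant vector fields. The same holds near the identity of a local Lie group. □

*Proof.* Equation (1) can be written as
$$\xi(AB)B^{-1}-\xi(A)=A\big(\xi(B)B^{-1}-\xi(I)\big).$$
It says that $R_B^*\xi-\xi$ is left invariant for every $B$. The elements $B$ with this property form a subgroup, since $R_B^*$ preserves left invariance. The flow of $e_w$ is $R_{\exp\tau w}$, so
$$\tfrac{\mathrm d}{\mathrm d\tau}R_{\exp\tau w}^*\xi=R_{\exp\tau w}^*[e_w,\xi].$$
Setting $\tau=0$ proves one implication and integrating proves the other. ∎

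Moving the identity to another point by a left translation does not change the frame. We may therefore always place the identity at the base point.

For a vector field $\xi$ that normalises a frame, define
$$q(\xi):=\xi(x_0),\qquad [\xi,e_w]=:e_{\rho(\xi)w},\qquad \xi(x)=:e_{\Lambda(x)\xi}(x).$$
The map $\Lambda$ is the *lift* of Mahony and Trumpf (2020), and $\Lambda(x_0)=q$. For a Lie frame, give $\mathbb R^n$ the bracket defined by $[e_w,e_{w'}]=e_{[w,w']}$.

**Lemma 2.2.** The vector fields that normalise a frame form a Lie algebra on which $\rho$ is a homomorphism and $(q,\rho)$ is injective. For a Lie frame, each $\rho(\xi)$ is a derivation and
$$q([\xi,\eta])=\rho(\xi)q(\eta)-\rho(\eta)q(\xi)-[q(\xi),q(\eta)],\tag{2}$$
$$e_w(\Lambda\xi)=-\rho(\xi)w-[w,\Lambda\xi].\tag{3}$$
On a simply connected Lie group, every pair $(w,D)$ with $D$ a derivation comes from a complete group affine vector field. □

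*Proof.* The Jacobi identity gives closure under brackets, the homomorphism property and the derivation property. If $q(\xi)=0$ and $\rho(\xi)=0$, then $\xi$ vanishes at $x_0$ and is invariant under the flows of the frame, so $\xi=0$.

The fields $\xi-e_{q(\xi)}$ and $\eta-e_{q(\eta)}$ vanish at $x_0$, and hence so does their bracket. Expanding it gives (2). Equation (3) is the Leibniz rule for $[e_w,\xi]$.

Finally, let $\xi_D$ generate the automorphisms with differentials $e^{-\tau D}$. It has $q=0$ and $\rho=D$, so $e_w+\xi_{D-\mathrm{ad}\,w}$ realises $(w,D)$. This field is complete because it comes from the action of the Lie group generated by right translations and automorphisms. ∎

## 3 Problem formulation

Let $\mathcal M\subset\mathbb R^n$ be a connected open set containing the base point $0$. A *kinematic system* is an injective linear map $F\colon V\to\mathfrak X(\mathcal M)$ on a finite dimensional input space, with trajectories $\dot x=F_{v(t)}(x)$. A drift term is treated as an input held at one.

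Let $\mathfrak l$ be the Lie algebra generated by $\operatorname{im}F$, and let $\mathrm{ev}_x\colon\mathfrak l\to\mathbb R^n$ be evaluation at $x$. The system is

- *complete* if every $F_v$ is complete,
- *controllable* if every $\mathrm{ev}_x$ is onto,
- *Lie closed* if $\operatorname{im}F=\mathfrak l$.

For local questions $\mathcal M$ may be shrunk, so controllability is needed only at $0$. Systems are analytic unless stated otherwise. A *rational system* is given by a basis of vector fields whose components are rational functions with rational coefficients and no poles on $\mathcal M$. Polynomials are given as lists of monomials.

An *error function* is a smooth map $\epsilon(\hat x,x)\in\mathbb R^n$, defined near the diagonal, such that $\epsilon(x,x)=0$ and the derivative in the second argument is invertible on the diagonal. Along two trajectories with the same input,
$$\dot\epsilon=A(\hat x,v)\epsilon+O(|\epsilon|^2).$$
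The matrix $A$ is the one that enters the Riccati equation of a filter.

**Definition 3.1. (Recognition Problems)** A kinematic system has property

- **(B)** if some diffeomorphism $\mathcal M\to\mathbb R^n$ makes every $F_v$ affine in the state, so that the system becomes bilinear,
- **(G)** if some smooth Lie group law on $\mathcal M$ makes every $F_v$ group affine,
- **(A)** if some error function has a matrix $A$ that is independent of $\hat x$.

The *local* properties ask for a chart, a local group law or an error function near $0$. A global or local law as in (G), with identity $0$, is called *admissible*. □

**Lemma 3.2.** Property (A) holds if and only if $\mathfrak l$ normalises a frame. Locally, (G) holds if and only if $\mathfrak l$ normalises a Lie frame, and (B) holds if and only if it normalises an abelian frame. Both locally and globally,
$$\text{(B)}\ \Rightarrow\ \text{(G)}\ \Rightarrow\ \text{(A)}\ \Rightarrow\ \dim\mathfrak l\le n+n^2.$$
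□

*Proof.* Given an error function, let $E(\hat x)$ be the inverse of its derivative in the second argument at $(\hat x,\hat x)$. Every smooth invertible matrix function $E$ arises in this way, from $\epsilon=E(\hat x)^{-1}(x-\hat x)$.

A vector $E(\hat x(t))w(t)$ solves the variational equation exactly when $E\dot w+[F_v,Ew]=0$, where $w$ is held fixed in the bracket. Hence $[F_v,Ew]=-EAw$. It follows that $A$ is independent of $\hat x$ exactly when every $F_v$ normalises the frame $\{Ew\}$.

The remaining claims follow from Lemmas 2.1 and 2.2. For (B), note that an abelian frame is locally a coordinate frame, and that its normaliser consists of the affine vector fields. ∎

For a rational system, take brackets until their span stops growing or its dimension exceeds $n+n^2$. In the second case all the properties fail. In Sections 4 and 5 we may therefore assume that a finite basis of $\mathfrak l$ has been computed. Put $q:=\mathrm{ev}_0$.

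**Definition 3.3. (Affine Datum)** An *affine datum* is a Lie bracket on $\mathbb R^n$, together with a homomorphism $\rho$ from $\mathfrak l$ to the derivations of that bracket, such that (2) holds. □

The affine data are the real solutions of a system of equations of degree at most two. The numbers of equations and unknowns are polynomial in $n$.

Every datum has a *model*. Let $\mathbf N$ be the simply connected group with the given bracket, and let $\xi^{\mathbf N}$ be the group affine field on $\mathbf N$ determined by $(q(\xi),\rho(\xi))$. By Lemma 2.2, the map $\xi\mapsto\xi^{\mathbf N}$ is a Lie algebra homomorphism.

Write $\Lambda(X)\in\operatorname{Hom}(\mathfrak l,\mathbb R^n)$ for the lift of the model. Define affine vector fields on $\operatorname{Hom}(\mathfrak l,\mathbb R^n)$ by
$$\delta_w(\Lambda)\,\xi:=-\rho(\xi)w-[w,\Lambda\xi].$$
The derivation property gives $[\delta_w,\delta_{w'}]=\delta_{[w,w']}$, so these fields generate a right affine action of $\mathbf N$. By (3),
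$$\Lambda(I)=q,\qquad \Lambda(X\exp w)=\exp(\delta_w)\big(\Lambda(X)\big).\tag{4}$$

## 4 Controllable Systems

In this section we show that a controllable system is locally equivalent to the model of each of its affine data. We then decide whether the equivalence can be made global.

**Lemma 4.1.** For a controllable system, the germs at $0$ of frames normalised by $\mathfrak l$ correspond bijectively to the homomorphisms $\rho\colon\mathfrak l\to\mathfrak{gl}(n)$ such that
$$\rho(\xi)=-\mathrm D\xi(0)\quad\text{for all }\xi\in\ker q.\tag{5}$$
□

*Proof.* Write a frame as $e_w=E(x)w$ with $E(0)=I$. The relation $[\xi,e_w]=e_{\rho(\xi)w}$ says that the vector field
$$\hat\xi(x,E):=\big(\xi(x),\ \mathrm D\xi(x)E+E\rho(\xi)\big)$$
is tangent to the graph of $E$. At $x=0$ this gives (5).

Conversely, if $\rho$ is a homomorphism then so is $\xi\mapsto\hat\xi$. By (5), $\hat\xi(0,I)=0$ exactly when $\xi(0)=0$. The integral manifold through $(0,I)$ therefore has dimension $n$ and projects locally diffeomorphically to $\mathcal M$. It is the graph of the required frame, and it is unique. ∎

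**Theorem 4.2.** For a controllable system, the germs of admissible local laws correspond bijectively to the affine data. Abelian laws correspond to data with zero bracket. □

*Proof.* A law gives a datum by Lemma 2.2, and the datum determines the law by Lemma 4.1.

Given a datum, consider the fields $(\xi,\xi^{\mathbf N})$ on $\mathcal M\times\mathbf N$. At $(0,I)$ they span the diagonal of $\mathbb R^n\times\mathbb R^n$. Their integral manifold is thus the graph of a local diffeomorphism, with identity differential at $0$, that carries each $\xi$ to $\xi^{\mathbf N}$. Pulling back the law of $\mathbf N$ gives an admissible law with the prescribed datum. ∎

The model always has an open orbit through $I$, but this orbit need not be all of $\mathbf N$. Since $\Lambda$ may be transcendental, transitivity is not evidently an algebraic condition. The next proof shows that it can be tested using nilpotent directions alone.

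**Theorem 4.3.** There is an algorithm that decides the global property (G) for complete controllable rational systems on $\mathbb R^n$. □

*Proof.* Let $\mathbf L$ be the simply connected group of $\mathfrak l$. It acts on every model, and it acts transitively on $\mathbb R^n$. We claim that (G) holds if and only if some affine datum satisfies the following conditions.

1. Its Lie algebra $\mathfrak n$ is the semidirect sum of a solvable ideal $\mathfrak r$ and a subalgebra $\mathfrak s\cong\mathfrak{sl}(2,\mathbb R)^k$, for some $k\ge0$.
2. For all $w_1,\dots,w_{2n+1}$ with each $\mathrm{ad}\,w_i$ nilpotent, the map $\exp(\delta_{w_{2n+1}})\circ\dots\circ\exp(\delta_{w_1})(q)$ has rank $n$.

When $\mathrm{ad}\,w$ is nilpotent,
$$\exp(\delta_w)(\Lambda)=\Lambda+\sum_{j=1}^{n}\frac{(-\mathrm{ad}\,w)^{j-1}}{j!}\,\delta_w(\Lambda).$$
Both conditions are therefore first order, and the claim together with Tarski's theorem proves the result.

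Suppose that an admissible global law exists. Then the system is its own model, and condition 2 follows from controllability and (4). The group is contractible, which forces every simple factor of its Levi subalgebra to be $\mathfrak{sl}(2,\mathbb R)$. This is condition 1.

Conversely, take a datum that satisfies both conditions. Let $\mathfrak u$ be the nilradical of $\mathfrak n$ and put $\mathfrak n_1:=\mathfrak s+\mathfrak u$. Every derivation maps $\mathfrak r$ into $\mathfrak u$, cf. Jacobson (1962, Chapter III). In particular $[\mathfrak n,\mathfrak n]\subset\mathfrak n_1$. Since $\mathfrak s=[\mathfrak s,\mathfrak s]$, every derivation maps all of $\mathfrak n$ into $\mathfrak n_1$.

Let $\mathbf N_1$ be the connected normal subgroup with Lie algebra $\mathfrak n_1$. By (3), $\Lambda$ is constant modulo $\mathfrak n_1$. Thus $\mathbf L$ acts on the vector group $\mathbf N/\mathbf N_1$ by translations, and it acts transitively because $q$ is onto. Every $\mathbf L$-orbit in $\mathbf N$ therefore meets $\mathbf N_1$.

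An element of $\mathbf N_1$ is a product of an element of $\exp\mathfrak u$ and an element of the connected subgroup of $\mathfrak s$. In the finite dimensional action (4), that subgroup acts through $\mathrm{SL}(2,\mathbb R)^k$. Every element of $\mathrm{SL}(2,\mathbb R)$ is a product of four unipotent matrices. Elements of $\mathfrak u$, and nilpotent elements of the factors of $\mathfrak s$, are ad-nilpotent on $\mathfrak n$. Since $4k+1\le2n+1$, condition 2 shows that $\Lambda$ has rank $n$ on all of $\mathbf N_1$.

Every orbit is therefore open, so $\mathbf L$ is transitive on $\mathbf N$. Now $\mathbb R^n$ and $\mathbf N$ are simply connected homogeneous spaces of $\mathbf L$ with the same isotropy algebra $\ker q$. They are equivariantly diffeomorphic, and the law of $\mathbf N$ pulls back to an admissible law. ∎

## 5 General Systems near a Regular Point

Systems with constant states, such as landmarks or calibration parameters, are not controllable. For such a system, a model that agrees with it along one orbit may differ from it on nearby orbits. In this section we show that finitely many further equations account for this.

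Let $o$ be the maximal rank of $\mathrm{ev}_x$ for a rational system. Where this rank is attained, define the *stabiliser map*
$$\sigma(x):=\ker\mathrm{ev}_x,$$
with values in the Grassmannian of subspaces of $\mathfrak l$ of codimension $o$. Let $Y$ be the Zariski closure of its image and let $r:=\dim Y$. Equations for $Y$ can be computed by elimination.

**Definition 5.1. (Regular Point)** A point $x$ is *regular* if $\mathrm{ev}_x$ has rank $o$, the differential $\mathrm d\sigma(x)$ has rank $r$, and $\sigma(x)$ is a nonsingular point of $Y$. □

All points outside a proper algebraic subset are regular. Near a regular point, $\sigma$ is a submersion into the manifold of nonsingular real points of $Y$. The following is a form of Lie's criterion for the similarity of transformation groups.

**Lemma 5.2.** Let $\mathfrak l$ act by vector fields $\xi$ and $\xi'$ on two $n$-dimensional manifolds, with evaluation maps of constant rank $o$ near points $x_0$ and $x_0'$. Suppose that the stabiliser maps $\sigma,\sigma'$ are submersions into the same manifold $Y$ and that $\sigma(x_0)=\sigma'(x_0')$. Then some local diffeomorphism takes $x_0$ to $x_0'$ and each $\xi$ to $\xi'$. □

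*Proof.* The set $P:=\{(x,x')\mid\sigma(x)=\sigma'(x')\}$ is a manifold. The flows of $\xi$ and $\xi'$ both move stabilisers by $e^{-\tau\,\mathrm{ad}\,\xi}$. Hence the fields $(\xi,\xi')$ are tangent to $P$, and they span an involutive distribution of constant rank $o$ on $P$.

At the base points, let $O,O'$ be the tangent spaces of the orbits and let $K,K'$ be the kernels of $\mathrm d\sigma,\mathrm d\sigma'$. The rule $J\xi(x_0):=\xi'(x_0')$ defines an isomorphism $O\to O'$ with $\mathrm d\sigma'J=\mathrm d\sigma$. It maps $O\cap K$ onto $O'\cap K'$. As $\dim K=\dim K'$, it extends to an isomorphism $O+K\to O'+K'$ taking $K$ to $K'$.

Next choose a basis of a complement of $\mathrm d\sigma(O)$ in the tangent space of $Y$, and lift it to both manifolds. Matching the lifts extends $J$ to an isomorphism of the full tangent spaces, still with $\mathrm d\sigma'J=\mathrm d\sigma$.

The graph of $J$ is tangent to $P$ and contains the tangent space of the leaf through $(x_0,x_0')$. In a Frobenius chart, choose a union of plaques that forms a submanifold with this graph as tangent space. It is locally the graph of the required diffeomorphism. ∎

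**Theorem 5.3.** There is an algorithm that decides the local property (G) for rational systems for which $0$ is a regular point. The same holds for the local property (B). □

*Proof.* We claim that local (G) holds if and only if the model of some affine datum satisfies the following conditions.

1. For $X$ near $I$, the map $\Lambda(X)$ has rank $o$ and $\ker\Lambda(X)\in Y$.
2. The linear map $w\mapsto\big(\xi\mapsto\rho(\xi)w\big)$, from $\mathbb R^n$ to $\operatorname{Hom}(\ker q,\mathbb R^n)$, has rank $r$.

Assume condition 1, and differentiate $\Lambda(\exp\tau w)\xi_\tau=0$ along a curve $\xi_\tau$ in the kernels. This gives $q(\dot\xi_0)=\rho(\xi_0)w$. Condition 2 therefore says that the stabiliser map of the model has rank $r$ at $I$.

If an admissible law exists, the system is locally its own model and both conditions hold by regularity. Conversely, the two conditions are the hypotheses of Lemma 5.2, which transfers the law of $\mathbf N$ to a neighbourhood of $0$. This proves the claim.

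It remains to express condition 1 by finitely many equations. Since $\Lambda(I)=q$ has rank $o$, condition 1 says that finitely many computable polynomials $p_j$ vanish at $\Lambda(X)$ for all $X$ near $I$. These are the minors of order $o+1$, together with the homogeneous equations of $Y$ evaluated on the vectors of maximal minors of each set of $o$ rows.

Let $\mathcal P$ be the space of polynomials on $\operatorname{Hom}(\mathfrak l,\mathbb R^n)$ of degree at most $\max_j\deg p_j$. The affine fields $\delta_w$ preserve $\mathcal P$. For every datum, the span of the iterated derivatives of the $p_j$ along these fields is therefore reached within $\dim\mathcal P$ steps. By (4) and analyticity, condition 1 holds exactly when all derivatives up to that order vanish at $q$.

These are polynomial equations in the datum, so Tarski's theorem applies. For (B), require in addition that the bracket is zero. ∎

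## 6 Universality and Hardness

The algorithms above solve polynomial equations over the reals. We now show that this cannot be avoided. The idea comes from the canonical torsion free connection on a Lie group, whose curvature $-\frac14[[\cdot,\cdot],\cdot]$ is quadratic in the bracket. We build a system that prescribes the curvature and leaves the square root to be found.

Let $\mathcal A=\mathbb R1\oplus\mathfrak m$ be a finite dimensional associative algebra, with $\mathfrak m$ a nilpotent ideal. Let $U$ be a finite dimensional space of polynomial maps $\mathbb R\to\mathcal A$. Assume that $U$ is closed under differentiation and under right multiplication by $\mathcal A$, and that $\{u(0)\mid u\in U\}=\mathcal A$. On the state space $\mathbb R\times\mathcal A$, with coordinates $(t,z)$, define
$$F_{(v,a,u)}:=v\,\partial_t+\big(za+u(t)\big)\partial_z,\qquad (v,a,u)\in\mathbb R\times\mathcal A\times U.\tag{6}$$
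This system is complete and Lie closed. It is controllable because $U$ is invariant under translations of $t$.

**Lemma 6.1.** The germs at $0$ of frames normalised by (6) are exactly the spaces
$$\mathbb R\,e^{\kappa t}(\partial_t+\beta z\,\partial_z)\ \oplus\ \{e^{\kappa t}e^{t\alpha}c\,\partial_z\mid c\in\mathcal A\},\tag{7}$$
where $\kappa\in\mathbb R$ and $\alpha,\beta\in\mathcal A$ satisfy
$$u''-(\alpha+\beta)u'+\alpha\beta u=0\quad\text{for all }u\in U.\tag{8}$$
If $\alpha,\beta\in\mathfrak m$, then (7) is a Lie frame exactly when $\kappa=0$ and $\alpha\beta=\beta\alpha$. In that case it belongs to the global polynomial law
$$(t,z)(t',z')=\big(t+t',\ e^{t'\beta}z+e^{t\alpha}z'\big).\tag{9}$$
□

*Proof.* Let $\mathfrak n$ be a normalised frame on a box around $0$. The system contains the dilation $\Delta:=z\,\partial_z$. By (5), $\mathrm{ad}\,\Delta$ is diagonalisable on $\mathfrak n$. It has eigenvalue $0$ on a line and eigenvalue $-1$ on a space of dimension $\dim\mathcal A$. Compute
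$$[\Delta,\ f\partial_t+g\partial_z]=(\Delta f)\partial_t+(\Delta g-g)\partial_z.$$
A smooth function that is homogeneous in $z$ of degree $-1$, $0$ or $1$ is, respectively, zero, independent of $z$, or linear in $z$. Hence the line is spanned by a field
$$e_*=f(t)\partial_t+G(t)z\,\partial_z,\qquad f(0)=1,$$
with $G(t)$ a linear operator. The other eigenspace consists of fields $S(t)c\,\partial_z$, with $S(t)$ linear and $S(0)$ the identity.

The fields $\partial_t$ and $za\,\partial_z$ commute with $\Delta$, so they preserve both eigenspaces. For $\partial_t$ this gives
$$e_*=e^{\kappa t}(\partial_t+\beta z\,\partial_z),\qquad S(t)=e^{\kappa t}e^{t\alpha},$$
for a real number $\kappa$ and linear operators $\alpha,\beta$ on $\mathcal A$.

The bracket $[za\,\partial_z,e_*]$ is a multiple of $e_*$ with no $\partial_t$ component, so it is zero. Thus $\beta(za)=(\beta z)a$. Similarly $(S(t)c)a\,\partial_z$ lies in the frame, and evaluation at $t=0$ gives $(S(t)c)a=S(t)(ca)$. An operator that commutes with all right multiplications is a left multiplication. Hence $\alpha,\beta\in\mathcal A$.

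The fields $u\,\partial_z$ commute with the second summand of (7), and
$$[e_*,u\,\partial_z]=e^{\kappa t}(u'-\beta u)\,\partial_z.$$
This lies in the frame exactly when $(u'-\beta u)'=\alpha(u'-\beta u)$, which is (8). The same computations show that every frame (7) satisfying (8) is normalised.

Put $D:=\kappa1+\alpha-\beta$. The only brackets within (7) that can be nonzero are
$$[e_*,S(t)c\,\partial_z]=e^{\kappa t}DS(t)c\,\partial_z.$$
They lie in the frame exactly when $\kappa D=\alpha D-D\alpha$, that is, when $\kappa D=\beta\alpha-\alpha\beta$. For $\alpha,\beta\in\mathfrak m$ the scalar part of this equation is $\kappa^2=0$, and what remains is $\alpha\beta=\beta\alpha$. For commuting $\alpha,\beta$, formula (9) is a group law. Differentiating it in $(t',z')$ at $0$ gives (7). ∎

We now choose the algebra. Let $p\colon\mathbb R^k\to\mathbb R^m$ be polynomial of degree at most two, let $s\in\mathbb R^m$, and put
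$$Z:=\{\theta\in\mathbb R^k\mid p(\theta)=s\}.$$
Every real algebraic set is isomorphic to such a set, by introducing variables for monomials.

Choose a bilinear map $P$ on $\mathbb R^{k+1}$ with $P((1,\theta),(1,\theta))=p(\theta)$, using the coefficients of $p$. Put $\ell:=1+k+m$ and define vectors in $\mathbb R^\ell$ by
$$B(x,y):=\big(x_0y_0,\ (x_0y_i-x_iy_0)_{i=1}^k,\ P(x,y)\big),\qquad \mu:=(1,0,s).$$
Then
$$B(x,y)=\mu\iff x=\lambda(1,\theta),\ \ y=\lambda^{-1}(1,\theta)\ \text{ with }\lambda\ne0,\ \theta\in Z.\tag{10}$$

Let $\mathfrak m:=\mathbb R^{k+1}\oplus\mathbb R^{k+1}\oplus\mathbb R^\ell$, with product
$$(x,y,c)(x',y',c'):=\big(0,0,B(x,y')\big).$$
All triple products vanish, so this product is associative. Adjoin a unit to obtain $\mathcal A$, and regard $\mu$ as the element $(0,0,\mu)$. Note that $\mu\ne0$ and $\mu\mathfrak m=\mathfrak m\mu=0$. The state space of (6) has dimension $3k+m+5$.

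**Theorem 6.2.** For every set $Z$ as above there is a complete, controllable, Lie closed polynomial system of degree three on $\mathbb R^{3k+m+5}$ whose admissible laws are in bijection with
$$Z\times(\mathbb R\setminus\{0\})\times\mathbb R^\ell.$$
Every admissible local law extends to a global polynomial law. The coefficients of the law and the parameters are rational functions of each other. □

*Proof.* Take (6) with
$$U:=\{u\mid u''=\mu u\}=\big\{(1+\tfrac12\mu t^2)a+(t+\tfrac16\mu t^3)b\ \big|\ a,b\in\mathcal A\big\}.$$
Since $u(0)$ and $u'(0)$ are arbitrary, (8) is equivalent to $\beta=-\alpha$ and $\alpha^2=\mu$. Any such $\alpha$ has zero scalar part and commutes with $\beta$. By Lemma 6.1, the admissible laws are exactly the laws (9) given by the square roots $\alpha$ of $\mu$, and $\alpha$ can be read off from the coefficient of $tz'$. The element $\alpha=(x,y,c)$ is a square root exactly when $B(x,y)=\mu$. Apply (10). ∎

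A smaller choice of $U$ reduces the nonlinearity to one monomial and treats all three properties together.

**Theorem 6.3.** For controllable, Lie closed polynomial systems with integer coefficients, deciding any one of the local properties (B), (G), (A) is $\exists\mathbb R$-complete. Deciding any one of the global properties is $\exists\mathbb R$-hard. Hardness holds already for complete systems on $\mathbb R^n$ whose basis vector fields are affine, apart from one quadratic monomial in one of them. □

*Proof.* The structure constants of a Lie closed system can be computed in polynomial time by linear algebra on the coefficients. Theorem 4.2 then expresses local (B) and (G) as quadratic systems of polynomial size. Lemma 4.1 does the same for local (A). This proves membership in $\exists\mathbb R$.

For hardness, take (6) with
$$U:=\big\{(1-\tfrac12\mu t^2)a+\mu t\,b\ \big|\ a,b\in\mathcal A\big\}.\tag{11}$$
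This space is spanned by the constants in $\mathfrak m$, by $\mu t$ and by $2-\mu t^2$. It satisfies the assumptions on $U$. By translation invariance it suffices to impose (8) at $t=0$, where it becomes
$$\alpha\beta=\mu,\qquad(\alpha+\beta)\mu=0.\tag{12}$$

Suppose that local (A) holds. By Lemma 6.1, (12) has a solution. The scalar parts of $\alpha$ and $\beta$ have zero product and zero sum, so both vanish. Writing $\alpha=(x,y,c)$ and $\beta=(x',y',c')$ gives $B(x,y')=\mu$. Hence $Z\neq\emptyset$ by (10).

Conversely, if $Z\ne\emptyset$ then (10) gives $\alpha\in\mathfrak m$ with $\alpha^2=\mu$, and $\beta=\alpha$ solves (12). In the coordinates $(t,e^{-t\alpha}z)$, the law (9) is vector addition. Hence global (B) holds.

By Lemma 3.2, each of the six properties is equivalent to $Z\ne\emptyset$. For $s=0$ and $p$ with integer coefficients, the system has integer coefficients and can be written down in polynomial time. Its only nonlinear term is $\mu t^2\partial_z$, and $\mu$ is a coordinate vector. ∎

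Equivalence to a linear system, with or without output injection, can be tested by bracket and rank conditions, cf. Krener (1973) and Krener and Isidori (1983). The next result rules out such a test here, without any assumption from complexity theory.

**Corollary 6.4.** The following statements hold for complete, controllable, Lie closed quadratic systems. In the first two, (G) may be read locally or globally, and may be replaced by (B) or (A).

1. For every semialgebraic set $S\subset\mathbb R^d$ there is a family of systems, depending affinely on a parameter in $\mathbb R^d$, that has property (G) exactly for parameters in $S$.
2. There are two systems with coefficients in $\mathbb Q(\sqrt2)$, exchanged by $\sqrt2\mapsto-\sqrt2$, of which exactly one has property (G). Hence (G) cannot be decided using only differentiation, rational arithmetic and tests for vanishing, either identically or at $0$.
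3. There is a system with integer coefficients that has property (G), although no admissible law has all its Taylor coefficients expressible by radicals. □

*Proof.* Use the systems given by (11), whose spanning fields depend affinely on $s$.

For the first statement, write $S$ as the projection, onto the first $d$ coordinates, of a set defined by quadratic equations $p'(\theta)=0$. Take $p=(\theta_1,\dots,\theta_d,p')$, and let $s$ consist of the parameter followed by zeros.

For the second, take $p(\theta)=\theta^2$ and $s=\pm\sqrt2$. The listed operations commute with the field automorphism, so they give the same answers for both systems.

For the third, write $\theta_1^5-\theta_1-1=0$ as a quadratic system. The Taylor coefficients of an admissible law include the components of $\alpha$, and $x_1/x_0$ is a root of this quintic, whose Galois group is $S_5$. ∎

**Remark 6.5.** Requiring a compatible output, as in Barrau and Bonnabel (2019), does not remove the hardness. For the algebra above, left translation for any law (9) acts linearly on the injective output $h(t,z)=(1,t,t^2,z)$. □

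**Remark 6.6.** The difficulty in these examples lies in making $A$ independent of the estimate. Every $u$ in (11) satisfies $u''=-\mu u$, so the system preserves the connection with geodesic equations $\ddot t=0$ and $\ddot z=-\mu z\dot t^2$. This is true whether or not $Z$ is empty. The error in normal coordinates of this connection, cf. Ge et al. (2025), therefore has exactly linear dynamics, and no equation has to be solved to find it. Its matrix $A$ may depend on the estimate, as it does in the Equivariant Filter. □

## 7 Undecidability

In this section we show that Theorem 4.3 fails without controllability, and that the failure affects the other system classes as well.

Recall the following terms from Mahony and Trumpf (2020). A system on a Lie group is *invariant* if every $F_v$ is a sum of a left and a right invariant field. It is *equivariant* if right translations preserve $\operatorname{im}F$. Its *equivariant input extension* is the span of all right translates of $\operatorname{im}F$. Invariant systems are group affine by Lemma 2.1.

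Let $\mathbb N=\{0,1,2,\dots\}$. There are fixed integers $k,m$ such that no algorithm decides whether $m$ given integer polynomials $p_1,\dots,p_m$ of degree at most two have a common zero in $\mathbb N^k$. To see this, take a Diophantine representation of an enumerable set that is not recursive, cf. Matiyasevich (1993), and introduce variables for its monomials.

Given such polynomials, consider real states $a_j,y_j,s_l,s_0,u,r$ and complex states $\omega,z_j$, where $1\le j\le k$ and $1\le l\le m$. Let $\xi$ be the vector field on $\mathbb R^n$, $n=4k+m+5$, defined by
$$\begin{aligned}
&\dot a_j=0,\qquad \dot u=0,\qquad \dot r=0,\\
&\dot\omega=i\omega,\qquad \dot z_j=i(\omega-a_j)z_j,\qquad \dot y_j=1-\operatorname{Re}z_j,\\
&\dot s_l=p_l(a),\qquad \dot s_0=\varphi(u).
\end{aligned}\tag{13}$$
We use either $\varphi(u)=u^2$, or the smooth function $\varphi(u)=e^{-1/u^2}$ with $\varphi(0)=0$. The kinematic system is $F_v=v\xi$ for $v\in\mathbb R$.

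**Theorem 7.1.** There is a dimension $n$ for which the following hold.

1. Consider complete systems on $\mathbb R^n$ with one input, degree at most two and integer coefficients. None of the global properties (B), (G), (A) is decidable. It is also undecidable whether some Lie group law on $\mathbb R^n$ makes the system invariant, and whether some law makes it equivariant.
2. For the smooth systems (13) with $\varphi(u)=e^{-1/u^2}$, it is undecidable whether some Lie group law on $\mathbb R^n$ gives a finite dimensional equivariant input extension. □

*Proof.* The solutions of (13) satisfy $\omega(\tau)=\omega_0e^{i\tau}$ and
$$z_j(\tau)=z_j(0)e^{-\omega_0}\sum_{\nu\ge0}\frac{\omega_0^\nu}{\nu!}\,e^{i(\nu-a_j)\tau}.\tag{14}$$
The other states follow by integration, so $\xi$ is complete. We show that each listed property holds exactly when the $p_l$ have no common zero in $\mathbb N^k$.

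*Suppose that there is no such zero.* At every point, either some $p_l(a)\neq0$ or some $a_j\notin\mathbb N$. In the first case $s_l$ drifts at a nonzero constant rate. In the second case (14) gives
$$\Big|\int_0^\tau z_j\Big|\le\frac{2|z_j(0)|\,e^{2|\omega_0|}}{\operatorname{dist}(a_j,\mathbb N)},$$
so $y_j(\tau)-\tau$ is bounded. Both estimates are locally uniform in the initial state. Every point thus has a neighbourhood that leaves each compact set as $|\tau|\to\infty$. The flow is a proper action of $\mathbb R$, and it is free because its stabilisers are compact.

Omit the state $r$, which appears in no other equation. The remaining space $\mathbb R^{n-1}$ is a principal $\mathbb R$-bundle over a manifold $Q$. Such a bundle is trivial, so $\mathbb R^{n-1}\cong Q\times\mathbb R$, with the flow translating the last factor. Restoring $r$ gives
$$\mathbb R^n\cong(Q\times\mathbb R_r)\times\mathbb R\cong\mathbb R^{n-1}\times\mathbb R.$$
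In these global coordinates $\xi$ is constant. For vector addition the system is bi-invariant and equals its own input extension. All the listed properties hold.

*Suppose that $a\in\mathbb N^k$ is a common zero.* Choose a point $x_*$ with this value of $a$ and with $u=0$, $\omega=1$ and $z_j=e\cdot a_j!$. By (14), each $z_j$ is $2\pi$-periodic with mean one. Hence $x_*$ is fixed by the time $2\pi$ map $\Phi$ of the flow. Moreover,
$$\Phi(x_*+\varepsilon\partial_u)=x_*+\varepsilon\partial_u+2\pi\varphi(\varepsilon)\partial_{s_0},\qquad \operatorname{Fix}\Phi\subset\{u=0\}.\tag{15}$$

Assume that $\xi$ normalises a frame. Then $\Phi$ preserves the frame. By (15), $\mathrm D\Phi(x_*)\partial_u=\partial_u$, so $\Phi$ preserves the member of the frame with value $\partial_u$ at $x_*$. Its integral curve through $x_*$ consists of fixed points and is transverse to $\{u=0\}$, contradicting (15). Thus (A) fails, and so do (G), (B) and invariance for every law.

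If the system were equivariant for some law, right translations would map $\xi$ to nonzero multiples of itself and would permute its orbits transitively. But the orbit of $x_*$ is compact, while those with $u\ne0$ are not. This proves the first statement.

Finally, let $\varphi(u)=e^{-1/u^2}$ and assume that some law gives a finite dimensional extension. Right translation on the extension is a continuous finite dimensional representation, and hence is analytic. Then $\xi(X)=\mathrm dR_X\big((R_X^*\xi)(I)\big)$ is analytic in the analytic structure of the group, and so is $\Phi$.

The inequality of Łojasiewicz (1959) bounds the norm of an analytic map from below, locally, by a constant times a power of the distance to its zero set. Hence there are $c,N>0$ such that
$$|\Phi(x)-x|\ge c\operatorname{dist}(x,\operatorname{Fix}\Phi)^N$$
near $x_*$. An inequality of this form is preserved by smooth changes of coordinates. With (15) it gives $2\pi e^{-1/\varepsilon^2}\ge c\,\varepsilon^N$ for all small $\varepsilon>0$, which is false. ∎

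## 8 Conclusion

For rational systems, the search for a law that makes the system group affine can be carried out by an algorithm, locally at regular points and globally for complete controllable systems on $\mathbb R^n$. For controllable Lie closed polynomial systems, the local problem is exactly as hard as solving real polynomial equations. Without controllability, the global problem has no algorithmic solution, whether the target is an invariant, a group affine or an equivariant system.

These lower bounds concern the worst case, and the examples of Section 6 have growing dimension. We have not settled the local problem at non-regular points of uncontrollable systems, or the complexity of recognising equivariance for controllable systems.
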